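\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\nF}[1]{\lVert #1\rVert_{F}}
\newcommand{\nS}[1]{\lVert #1\rVert_{2}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bDel}{\bm{\Delta}}
\newcommand{\hG}{\widehat{\mathbf{G}}}
\newcommand{\hK}{\widehat{\mathbf{K}}}
\newcommand{\hf}{\widehat{\mathbf{f}}}
\newcommand{\hP}{\widehat{P}}

\begin{document}
\title{\LARGE A Short Proof of the Suboptimality Guarantee for the\\ Robust Behavioral Input-Output Parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}
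\maketitle

\begin{abstract}
The robust Behavioral Input-Output Parametrization (BIOP) of Furieri, Guo, Martin and Ferrari-Trecate computes a finite-horizon output-feedback controller from noisy data. For identity weights and noise covariances, their main theorem bounds its relative loss in quadratic cost by a quantity of the order of the estimation error, provided that this error is small and a hyper-parameter is suitably chosen. We give a short, self-contained proof of that theorem. It rests on one comparison between the costs of a controller on two nearby plants, obtained by taking norms in the identity for the difference of two inverses. The argument 1) needs neither series expansions nor explicit formulas for the perturbed closed-loop responses, 2) derives robustness, feasibility and near-optimality from the same lemma, and 3) yields smaller constants under weaker hypotheses.
\end{abstract}

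\section{Introduction}
Controllers are increasingly designed from recorded trajectories of a plant instead of its physical equations. Since the records are noisy, such a controller is tuned to a system that differs from the one on which it will run, and one needs to know how much performance is lost.

For the linear quadratic regulator, Dean et al.~\cite{dean} answered this question through a scheme that is now standard. One minimizes an upper bound on the worst-case cost around the estimated model, shows that the true optimal controller is feasible for this program, and compares the two objective values. The scheme was carried over to output feedback in \cite{boczar}, for single-input single-output plants with a finite impulse response, and in \cite{zheng}, for stable multivariable plants. The latter work relies on the Input-Output Parametrization (IOP) \cite{iop}. Further variants cover data-driven state feedback \cite{xue} and uncertain coprime factors \cite{zhang}.

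Furieri, Guo, Martin and Ferrari-Trecate \cite{biop} combined this approach with behavioral theory \cite{willems}. Their Behavioral IOP (BIOP) estimates the impulse response and the free response of the plant from past trajectories, and their main result \cite[Theorem~3]{biop} bounds the suboptimality of a robust controller built on these estimates. The proof, adapted from \cite{zheng}, solves for the true closed-loop responses in terms of the estimated ones and bounds the six blocks of the cost through Neumann series. It then constructs a feasible point and repeats the block estimates in the opposite direction. The same cost bound reappears in the extension to safety constraints \cite[Lemma~1]{safe}. We are not aware of an earlier simplification.

The contribution of this note is a short proof of \cite[Theorem~3]{biop}, for the same controller and with no additional hypothesis. It follows from two observations. First, one need not solve for the perturbed responses. They satisfy a linear equation in which they appear on both sides, and the triangle inequality applied to that equation gives all the required estimates. Second, the true cost and the robust objective are members of one two-parameter family of costs. Up to a scalar factor, a change of plant is paid for by increasing the two parameters, so a single lemma takes us from the true plant to the estimated one and back.

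Several ingredients come from earlier work. The outer comparison is that of \cite{dean}, and the squaring step that produces the function $h$ below is as in \cite{zheng,biop}. Writing a feedback loop as the inverse of a block matrix is textbook material \cite{zhou}, as is the identity for the difference of two inverses. The closest argument is that of Boczar, Matni and Recht \cite[Corollary~4.7 and Proposition~4.10]{boczar}. For a different program, they use an additive Sherman--Morrison update of the responses in both directions, and the threshold $1/2$ of our Theorem~\ref{th:main} has a counterpart in their result.

Section~\ref{sec:problem} sets up the control problem, and Section~\ref{sec:robust} recalls the robust BIOP. Section~\ref{sec:subopt} contains the lemma, the theorem and their proofs, and Section~\ref{sec:concl} concludes. Routine verifications are collected in the Appendix.

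\subsection{Notation}
The spectral and Frobenius norms are $\nS{\cdot}$ and $\nF{\cdot}$, and vectors are treated as one-column matrices. We use the inequalities $\nS{XY}\le\nS{X}\nS{Y}$, $\nF{XY}\le\nF{X}\nS{Y}$ and $\nF{XY}\le\nS{X}\nF{Y}$ without comment. A block matrix is \emph{causal} if it is block lower-triangular, and \emph{strictly causal} if its diagonal blocks also vanish.

\section{Problem Statement}
\label{sec:problem}
The system $x(t+1)=Ax(t)+Bu(t)$, $y(t)=Cx(t)+v(t)$ starts from a fixed state $x(0)$ and runs for $N$ steps under a linear output-feedback policy with input noise $w$. Stacking the signals over $t=0,\dots,N-1$ gives
\begin{equation}
\label{eq:loop}
\mathbf{y}=\bG\mathbf{u}+\bff+\mathbf{v}\,,\qquad \mathbf{u}=\bK\mathbf{y}+\mathbf{w}\,.
\end{equation}
Here, $\bG$ is the strictly causal matrix with blocks $CA^{i-j-1}B$ for $i>j$, and $\bff$ is the free response, with blocks $CA^{i}x(0)$, which is called $\mathbf{y}_{free}$ in \cite{biop}. By a \emph{plant} we mean any pair $P=(\bG,\bff)$ with $\bG$ strictly causal, and by a \emph{controller} any causal $\bK$.

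As in the suboptimality analysis of \cite{biop}, all cost weights and noise covariances are identity matrices. Thus, $\mathbf{v}$ and $\mathbf{w}$ are independent standard Gaussian vectors, and the cost is
\begin{equation*}
J(P,\bK)^2=\mathbb{E}\big[\mathbf{y}^\mathsf{T}\mathbf{y}+\mathbf{u}^\mathsf{T}\mathbf{u}\big]\,.
\end{equation*}

\subsection{Closed-loop responses and the IOP}
The matrix $I-\bG\bK$ is lower-triangular with unit diagonal, so \eqref{eq:loop} has the unique solution
\begin{equation}
\label{eq:Phi}
\begin{bmatrix}\mathbf{y}\\ \mathbf{u}\end{bmatrix}=\bPhi\begin{bmatrix}\mathbf{v}+\bff\\ \mathbf{w}\end{bmatrix},
\qquad
\bPhi=\begin{bmatrix}\bPhi_{yy}&\bPhi_{yu}\\ \bPhi_{uy}&\bPhi_{uu}\end{bmatrix}
=\begin{bmatrix}I&-\bG\\ -\bK&I\end{bmatrix}^{-1}.
\end{equation}
We call $\bPhi$ the \emph{response} of $\bK$ on $P$, and we denote its first block column by $\bPsi$. Since $\bPhi_{yu}=\bPhi_{yy}\bG$,
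\begin{equation}
\label{eq:cost}
J(P,\bK)^2=\nF{\bPhi}^2+\nF{\bPsi\bff}^2
=\nF{\bPsi}^2+\nF{\bPhi_{uu}}^2+\nF{\bPhi_{yy}\bG}^2+\nF{\bPsi\bff}^2\,.
\end{equation}
The IOP \cite{iop,biop} describes the set of responses by affine constraints. We need it only to express the program of \cite{biop} in terms of controllers, and we include its proof in the Appendix.

\begin{proposition}
\label{pr:iop}
Let $\bG$ be strictly causal. A matrix $\bPhi$ is the response of a controller $\bK$ if and only if its four blocks are causal and
\begin{equation}
\label{eq:iop}
\begin{bmatrix}I&-\bG\end{bmatrix}\bPhi=\begin{bmatrix}I&0\end{bmatrix},\qquad
\bPhi\begin{bmatrix}-\bG\\ I\end{bmatrix}=\begin{bmatrix}0\\ I\end{bmatrix}.
\end{equation}
In that case, $\bK=\bPhi_{uy}\bPhi_{yy}^{-1}$.
\end{proposition}

\section{The Robust BIOP}
\label{sec:robust}
The true plant $P=(\bG,\bff)$ is unknown, and the data provide an estimate $\hP=(\hG,\hf)$. The estimator enters the analysis only through the following condition, which \cite[Assumption~5]{biop} requires with high probability. All our statements are deterministic on the event that it holds.

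\begin{assumption}
\label{as:error}
For a given $\epsilon>0$, we have $\nS{\bG-\hG}\le\epsilon$ and $\nS{\bff-\hf}\le\epsilon$.
\end{assumption}

As in the proofs of \cite{biop}, we take $\hG$ to be strictly causal. The Appendix shows that a causal $\hG$ is enough.

\subsection{The robust program as a penalized cost}
For $\beta\ge0$ and a matrix or vector $\bX$, let
\begin{equation}
\label{eq:h}
h(\epsilon,\beta,\bX)=\tau^2+2\tau\nS{\bX}\,,\qquad\text{where }\tau=\epsilon\,(2+\beta\nS{\bX})\,.
\end{equation}
This function is nondecreasing in $\beta$. Fix a hyper-parameter $\alpha>0$, and set $\hat a=h(\epsilon,\alpha,\hG)$ and $\hat b=h(\epsilon,\alpha,\hf)$. The robust BIOP of \cite[Theorem~2]{biop} is the program
\begin{equation}
\label{eq:biop}
\begin{aligned}
\min_{\gamma\in[0,\epsilon^{-1}),\ \bPhi}\quad&\frac{1}{1-\epsilon\gamma}
\left\lVert\begin{bmatrix}
\sqrt{1+\hat a+\hat b}\;\bPhi_{yy}&\bPhi_{yu}&\bPhi_{yy}\hf\\
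\sqrt{1+\hat b}\;\bPhi_{uy}&\bPhi_{uu}&\bPhi_{uy}\hf
\end{bmatrix}\right\rVert_F\\
\text{subject to}\quad&\bPhi\text{ has causal blocks and satisfies \eqref{eq:iop} with $\hG$ in place of $\bG$}\,,\\
&\nS{\bPhi_{uy}}\le\min(\gamma,\alpha)\,,
\end{aligned}
\end{equation}
and it returns the controller $\bPhi_{uy}\bPhi_{yy}^{-1}$. For $a,b\ge0$, define the \emph{penalized cost} of a controller on any plant by
\begin{equation}
\label{eq:pen}
J_{a,b}(P,\bK)^2=J(P,\bK)^2+a\nF{\bPhi_{yy}}^2+b\nF{\bPsi}^2\,.
\end{equation}
By Proposition~\ref{pr:iop} and \eqref{eq:cost}, program \eqref{eq:biop} reads
\begin{equation}
\label{eq:prog}
\min_{\gamma\in[0,\epsilon^{-1}),\ \bK}\ \frac{J_{\hat a,\hat b}(\hP,\bK)}{1-\epsilon\gamma}
\qquad\text{subject to}\quad\nS{\bPhi_{uy}}\le\min(\gamma,\alpha)\,,
\end{equation}
where $\bPhi$ is the response of $\bK$ on $\hP$.

\section{Suboptimality Analysis}
\label{sec:subopt}
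We first compare the penalized costs of one controller on two nearby plants. Both plants are arbitrary, so either can play the role of the true one.

\begin{lemma}[Change of plant]
\label{le:change}
Let $P=(\bG,\bff)$ and $P'=(\bG',\bff')$ be any plants with $\nS{\bG'-\bG}\le\epsilon$ and $\nS{\bff'-\bff}\le\epsilon$. Let $\bPhi$ and $\bPhi'$ be the responses of a controller $\bK$ on $P$ and $P'$. Put $q=\nS{\bPhi_{uy}}$ and $s=1-\epsilon q$, and suppose that $s>0$. Then $\nS{\bPhi'_{uy}}\le q/s$ and, for all $a,b\ge0$,
\begin{equation}
\label{eq:change}
s\,J_{a,b}(P',\bK)\le J_{a+h(\epsilon,q,\bG),\;b+h(\epsilon,q,\bff)}(P,\bK)\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bDel=\bG'-\bG$. By \eqref{eq:Phi},
\begin{equation}
\label{eq:key}
\bPhi'-\bPhi=\bPhi'\big(\bPhi^{-1}-(\bPhi')^{-1}\big)\bPhi
=\bPhi'\begin{bmatrix}0&\bDel\\0&0\end{bmatrix}\bPhi
=\bPsi'\bDel\begin{bmatrix}\bPhi_{uy}&\bPhi_{uu}\end{bmatrix}.
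\end{equation}
The first block column of \eqref{eq:key} says that $\bS'=\bS+\bS'\bDel\bPhi_{uy}$ for each $\bS\in\{\bPsi,\bPhi_{yy},\bPhi_{uy}\}$. Hence, in either norm, $\lVert\bS'\rVert\le\lVert\bS\rVert+\epsilon q\lVert\bS'\rVert$, that is,
\begin{equation}
\label{eq:one}
s\lVert\bS'\rVert\le\lVert\bS\rVert\,.
\end{equation}
In particular, $\nS{\bPhi'_{uy}}\le q/s$. Inequality \eqref{eq:one} also holds for $\bS=\bPhi_{uu}$, because \eqref{eq:key} gives $\bPhi'_{uu}=(I+\bPhi'_{uy}\bDel)\bPhi_{uu}$, and $1+\epsilon q/s=1/s$.

The two remaining terms of \eqref{eq:cost} are $\nF{\bS\bX}^2$ with $(\bS,\bX)=(\bPhi_{yy},\bG)$ and $(\bS,\bX)=(\bPsi,\bff)$. In both cases,
\begin{equation*}
\bS'\bX'=\bS\bX+\bS'\big(\bX'-\bX+\bDel\bPhi_{uy}\bX\big)\,,
\end{equation*}
and the factor in parentheses has spectral norm at most $\tau=\epsilon(2+q\nS{\bX})$. By \eqref{eq:one} and $s\le1$, we get $s\nF{\bS'\bX'}\le\nF{\bS\bX}+\tau\nF{\bS}$. Squaring, and using $\nF{\bS\bX}\le\nF{\bS}\nS{\bX}$ in the cross term, gives
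\begin{equation}
\label{eq:two}
s^2\nF{\bS'\bX'}^2\le\nF{\bS\bX}^2+h(\epsilon,q,\bX)\nF{\bS}^2\,.
\end{equation}
Each term of $s^2J_{a,b}(P',\bK)^2$ is bounded by \eqref{eq:one} or \eqref{eq:two}, and summing these bounds proves \eqref{eq:change}.
\end{proof}

From here on, $P$ is again the true plant. Let $\bK^\star$ minimize $J(P,\cdot)$, with response $\bPhi^\star$ on $P$, and let $(\hat\gamma,\hK)$ be any optimal solution of \eqref{eq:prog}. We write $J^\star=J(P,\bK^\star)$, $\hat J=J(P,\hK)$ and
\begin{equation*}
q_\star=\nS{\bPhi^\star_{uy}}\,,\qquad\eta=\epsilon q_\star\,,\qquad r=\big(\nS{\bG}^2+\nS{\bff}^2\big)^{1/2}.
\end{equation*}
The two constants in the bound of \cite{biop} are
\begin{equation*}
V=h(\epsilon,\alpha,\hf)+h(\epsilon,q_\star,\bff)\,,\qquad
M=h(\epsilon,\alpha,\hG)+h(\epsilon,q_\star,\bG)+V\,.
\end{equation*}

\begin{theorem}
\label{th:main}
Let Assumption~\ref{as:error} hold, and let $\alpha>0$.
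\begin{enumerate}
\item If $\eta<\frac12$ and $\alpha\ge\frac{q_\star}{1-\eta}$, then
\begin{equation}
\label{eq:main}
\hat J^2\le\frac{1+M}{(1-2\eta)^2}\,{J^\star}^2\,.
\end{equation}
\item In particular, if $\eta<\frac15$ and $\frac{5\sqrt2}{4}q_\star\le\alpha\le5q_\star$, then
\begin{equation}
\label{eq:orig}
\frac{\hat J^2-{J^\star}^2}{{J^\star}^2}\le12\eta+3M\le20\eta+4(M+V)=\mathcal{O}\big(\epsilon\,q_\star r^2\big)\,,
\end{equation}
where the constant in $\mathcal{O}(\cdot)$ depends only on positive lower bounds for $q_\star$ and $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Let $\gamma_0=q_\star/(1-\eta)$, so that $\gamma_0\le\alpha$ and $(1-\epsilon\gamma_0)(1-\eta)=1-2\eta>0$. By Lemma~\ref{le:change}, the $uy$ block of the response of $\bK^\star$ on $\hP$ has spectral norm at most $\gamma_0$. Thus, $(\gamma_0,\bK^\star)$ is feasible for \eqref{eq:prog}, and
\begin{equation*}
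\hat J
\ \le\ \frac{J_{\hat a,\hat b}(\hP,\hK)}{1-\epsilon\hat\gamma}
\ \le\ \frac{J_{\hat a,\hat b}(\hP,\bK^\star)}{1-\epsilon\gamma_0}
\ \le\ \frac{J_{M-V,\,V}(P,\bK^\star)}{1-2\eta}
\ \le\ \frac{\sqrt{1+M}}{1-2\eta}\,J^\star\,.
\end{equation*}
The first inequality is \eqref{eq:change} for the ordered pair of plants $(\hP,P)$, with $a=b=0$ and $q\le\min(\hat\gamma,\alpha)$. The second is the optimality of $(\hat\gamma,\hK)$. The third is \eqref{eq:change} for the pair $(P,\hP)$, with $(a,b)=(\hat a,\hat b)$ and $q=q_\star$. The last follows from \eqref{eq:pen} and $\nF{\bPhi^\star_{yy}}\le\nF{\bPsi^\star}\le J^\star$.

2) Since $q_\star/(1-\eta)\le\frac54q_\star\le\alpha$, the first part applies. As $(1-2\eta)^{-2}\le\frac{25}{9}<3$,
\begin{equation*}
\frac{\hat J^2-{J^\star}^2}{{J^\star}^2}\le\frac{4\eta-4\eta^2+M}{(1-2\eta)^2}\le12\eta+3M\,.
\end{equation*}
The order of $20\eta+4(M+V)$ follows by substitution in \eqref{eq:h}, which is carried out in the Appendix.
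\end{proof}

The second part of Theorem~\ref{th:main} contains \cite[Theorem~3]{biop}, whose bound is $20\eta+4(M+V)$. The first part extends the admissible errors from $\eta<\frac15$ to $\eta<\frac12$ and needs no upper limit on $\alpha$, although $M$ grows with $\alpha$. As for the length of the argument, Lemma~\ref{le:change} takes the place of four steps of \cite{biop}: the formulas for the true responses in Proposition~3, the series estimates in Lemma~2, the feasible point in Lemma~3, and the second round of block estimates in the proof of Theorem~3.

\begin{remark}[The order term]
The constant in $\mathcal{O}(\cdot)$ is left unspecified in \cite{biop}, and \eqref{eq:order} below makes it explicit. It is independent of $\epsilon$, $\alpha$ and the estimates, and it is bounded by an absolute constant when $q_\star,r\ge1$. Some dependence on the plant is inherent in the formula, because the term $20\eta$ alone equals $20r^{-2}\cdot\epsilon q_\star r^2$.
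\end{remark}

\section{Conclusions}
\label{sec:concl}
We have derived the suboptimality guarantee of the robust BIOP, in its original finite-horizon setting with identity weights and covariances, from one matrix identity and the triangle inequality. Once the robust objective is viewed as a penalized cost, the same change-of-plant lemma bounds the true cost of the robust controller and the robust cost of the optimal one. The synthesis program is unchanged, so the smaller constants and the larger range of errors apply to the controller proposed in \cite{biop}.

\appendix

\subsection{Proof of Proposition~\ref{pr:iop}}
Let $\bPhi$ be the response of $\bK$. The constraints \eqref{eq:iop} are the first block row of $\bPhi^{-1}\bPhi=I$ and the second block column of $\bPhi\bPhi^{-1}=I$. The blocks $\bPhi_{yy}=(I-\bG\bK)^{-1}$, $\bPhi_{uy}=\bK\bPhi_{yy}$, $\bPhi_{yu}=\bPhi_{yy}\bG$ and $\bPhi_{uu}=I+\bPhi_{uy}\bG$ are causal.

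Conversely, let $\bPhi$ have causal blocks and satisfy \eqref{eq:iop}. Then $\bPhi_{yy}=I+\bG\bPhi_{uy}$ is lower-triangular with unit diagonal, so $\bK=\bPhi_{uy}\bPhi_{yy}^{-1}$ exists and is causal. The second constraint gives $\bPhi_{uu}-\bK\bPhi_{yu}=\bPhi_{uu}-\bPhi_{uy}\bG=I$, and hence $\begin{bmatrix}-\bK&I\end{bmatrix}\bPhi=\begin{bmatrix}0&I\end{bmatrix}$. Together with the first constraint, this shows that $\bPhi$ is the inverse in \eqref{eq:Phi}.

\subsection{Proof of the order estimate in Theorem~\ref{th:main}}
We have $q_\star\ge\alpha/5>0$. Also $r>0$, since for $\bG=0$ the only minimizer of \eqref{eq:cost} is $\bK=0$, which would give $q_\star=0$.

Each of the four terms of $M$ has the form $\tau(\tau+2x)$, where $\tau=\epsilon(2+\beta x)$, $x\le r+\epsilon$ and $\beta\le5q_\star$. Since $5\epsilon q_\star<1$,
\begin{equation*}
\tau\le\epsilon(3+5q_\star r)\le3\epsilon+r\,,\qquad
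\tau+2x\le3r+5\epsilon\le3r+\frac{1}{q_\star}\,.
\end{equation*}
Therefore $M\le4\epsilon(3+5q_\star r)(3r+1/q_\star)$. Using $V\le M$, we conclude that
\begin{equation}
\label{eq:order}
20\eta+4(M+V)\le\left[\frac{20}{r^2}+32\Big(5+\frac{3}{q_\star r}\Big)\Big(3+\frac{1}{q_\star r}\Big)\right]\epsilon\,q_\star r^2\,.
\end{equation}

\subsection{Estimates with direct feedthrough}
A noisy estimate $\hG$ may be causal with nonzero diagonal blocks, and Theorem~\ref{th:main} remains valid in this case. Strict causality of $\hG$ served only to make two matrices invertible, and Assumption~\ref{as:error} already ensures this. First,
\begin{equation*}
I-\hG\bK^\star=\big(I+(\bG-\hG)\bPhi^\star_{uy}\big)(I-\bG\bK^\star)
\end{equation*}
is invertible because $\eta<1$, so $\bK^\star$ has a response on $\hP$. Second, let $\bPhi$ be feasible for \eqref{eq:biop}. The causal matrix $I+(\hG-\bG)\bPhi_{uy}$ is invertible because $\epsilon\nS{\bPhi_{uy}}<1$, and it has the same diagonal blocks as $\bPhi_{yy}=I+\hG\bPhi_{uy}$. Hence, $\bPhi_{yy}$ is invertible and, as in the proof of Proposition~\ref{pr:iop}, $\bPhi$ is the response of a controller on $\hP$.

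\end{document}
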